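# AN ELEMENTARY PROOF OF LEVY'S LIPSCHITZIAN LOCALIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

Levy proved that a multifunction on $\mathbb R^n$ whose graph is locally a kernel inverting Lipschitzian manifold has a Lipschitzian localization exactly when its strict derivative sends $0$ to $\{0\}$. Earlier proofs obtain the nonemptiness of nearby values from Kummer's inverse mapping theorem or from invariance of domain. We give a short, complete proof from calculus, compactness and polynomial approximation. Its one computation is an integration by parts, whose outcome is applied twice. No fixed point theorem or result of degree theory is assumed. Levy's inverse mapping theorem for max hypomonotone multifunctions then follows by Minty's parameterization.

*Key words.* Lipschitzian localization, strict derivative, Lipschitzian manifold, Jacobian determinant, hypomonotonicity.

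## 1. Introduction.

A multifunction $S:\mathbb R^n\rightrightarrows\mathbb R^n$ assigns a set $S(x)$ to each point $x$, and its graph is $\operatorname{gph}S=\{(x,y):y\in S(x)\}$. A *Lipschitzian localization* of $S$ near $(\bar x,\bar y)\in\operatorname{gph}S$ is a Lipschitzian mapping $s:\mathbb R^n\to\mathbb R^n$ whose graph coincides with $\operatorname{gph}S$ in a neighborhood of $(\bar x,\bar y)$. When $S(x)$ is the solution set of a problem with parameter $x$, such a localization expresses local existence, uniqueness and stability of solutions.

The test for a localization uses the *strict derivative* $D_*S(\bar x|\bar y)$. By definition, $z\in D_*S(\bar x|\bar y)(w)$ when there are scalars $\tau^\nu\downarrow0$ and pairs $(x^\nu,y^\nu)$, $(\tilde x^\nu,\tilde y^\nu)$ in $\operatorname{gph}S$ with

$$(x^\nu,y^\nu)\to(\bar x,\bar y),\qquad \frac{(\tilde x^\nu-x^\nu,\ \tilde y^\nu-y^\nu)}{\tau^\nu}\to(w,z).\tag{1}$$

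Levy (2001) calls $\operatorname{gph}S$ a *kernel inverting Lipschitzian manifold* near $(\bar x,\bar y)$ if it coincides near that point with $A\operatorname{gph}F$, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitzian and

$$A=\begin{bmatrix}0&A_2\\A_3&A_4\end{bmatrix}$$

has invertible $n\times n$ blocks $A_2$ and $A_3$. In particular, $A$ is invertible. The main result of that paper is the following.

**THEOREM 1.1** (Levy 2001, Theorem 1.2). *Suppose that the graph of $S:\mathbb R^n\rightrightarrows\mathbb R^n$ is a kernel inverting Lipschitzian manifold near $(\bar x,\bar y)\in\operatorname{gph}S$. Then these conditions are equivalent:*

(a) *There is a Lipschitzian localization of $S$ near $(\bar x,\bar y)$.*

(b) $D_*S(\bar x|\bar y)(0)=\{0\}$.

Condition (b) quickly gives local uniqueness and a Lipschitz estimate. The difficulty is existence: $S(x)$ must contain a point near $\bar y$ for every $x$ near $\bar x$. Levy transfers the derivative condition and the localization problem from $S$ to $F$, and then quotes the inverse mapping theorem of Kummer (1991). The shortest treatment we know is that of Benko and Rockafellar (2024, Theorem 2.3), who project the graph onto the $x$-space and quote Brouwer's invariance of domain theorem. In both cases the difficulty lies in the quoted result.

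The most economical way we know in the literature to complete the second argument has two stages. First, an identity for Jacobian integrals excludes smooth retractions of a ball onto its boundary, and this yields Brouwer's fixed point theorem (see Krylov 2025). Second, the argument of Kulpa (1998), as presented by Tao (2014, §6.2), derives invariance of domain. It extends the inverse mapping, pushes part of the image onto a small sphere, approximates the extension by a polynomial, removes the zeros on that sphere by a null set argument, and applies the fixed point theorem. Other standard routes use homology, Borsuk's antipodal theorem, or Leray's product formula for the degree.

We keep the projection used by Benko and Rockafellar and simplify the existence argument. We pass directly from a Jacobian identity to the required conclusion, through the single chain of equalities (4) below. The retraction, the fixed point theorem, the deformation of the image and the null set argument all drop out. Apart from calculus and compactness, we use only the Weierstrass theorem: a continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials (Rudin 1976, Theorem 7.32).

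The ingredients have classical sources. Our integral is the one with which Heinz (1959) defined the degree (see also Mawhin 2004), and Lemma 2.1 is a form of its invariance, proved with the antiderivative device of Lax (1999). Polynomial approximation of the inverse appears in the Kulpa–Tao argument. Composing with an inverse to show that a degree is nonzero is the usual application of Leray's formula (see Deimling 1985, §5). What we add is the shortcut in the proof of Lemma 2.2, where the chain rule and one cutoff function replace that formula, so that the degree never has to be constructed.

Theorem 1.1 is proved in §2. In §3 we recall max hypomonotonicity and recover the corresponding inverse mapping theorem.

**THEOREM 1.2** (Levy 2001, Theorem 1.3). *Suppose that $S:\mathbb R^n\rightrightarrows\mathbb R^n$ is max hypomonotone near $(\bar x,\bar y)\in\operatorname{gph}S$. Then $S^{-1}$ admits a Lipschitzian localization near $(\bar y,\bar x)$ if and only if $0\in D_*S(\bar x|\bar y)(w)$ implies $w=0$.*

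## 2. Jacobian integrals and Lipschitzian localizations.

Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ the closed unit ball of $\mathbb R^n$, and $I$ the identity mapping. "Smooth" means $C^\infty$. For smooth $\varphi:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^n$, put

$$J(\varphi,f):=\int_{\mathbb B}\varphi(f(u))\,\det\nabla f(u)\,du.$$

The first lemma says when $f$ can be changed without affecting this integral.

**LEMMA 2.1.** *Let $f,h:\mathbb R^n\to\mathbb R^n$ and $\varphi:\mathbb R^n\to\mathbb R$ be smooth, with $\varphi=0$ outside $r\mathbb B$ for some $r>0$. If*

$$|f|>|f-h|+r\quad\text{on }\partial\mathbb B,\tag{2}$$

*then $J(\varphi,f)=J(\varphi,h)$.*

PROOF. Replace the components of $f$ by those of $h$, one at a time. It suffices to compare two consecutive mappings $p$ and $q$ in this process, which differ only in the $i$th component, say. Set

$$\Phi(x):=\int_0^{x_i}\varphi(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n)\,dt,\qquad v:=\Phi\circ q-\Phi\circ p.$$

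On the segment from $p(u)$ to $q(u)$, each coordinate lies between the corresponding coordinates of $f(u)$ and $h(u)$. The segment therefore stays within distance $|f(u)-h(u)|$ of $f(u)$. For $u$ near $\partial\mathbb B$ it misses $r\mathbb B$ by (2), so $v$ vanishes near $\partial\mathbb B$.

The gradient of $\Phi\circ p$ is $\varphi(p)\nabla p_i$ plus a linear combination of the $\nabla p_j$ with $j\ne i$. Substituting it for the $i$th row of $\nabla p$ thus gives a matrix with determinant $\varphi(p)\det\nabla p$. The same holds for $q$, whose other components are those of $p$. Subtracting, expanding over permutations $\sigma$, and integrating by parts, we get

$$\begin{aligned}
J(\varphi,q)-J(\varphi,p)
&=\int_{\mathbb B}\sum_\sigma(\operatorname{sgn}\sigma)\,\partial_{\sigma(i)}v\prod_{j\ne i}\partial_{\sigma(j)}p_j\\
&=-\int_{\mathbb B}v\sum_{k\ne i}\sum_\sigma(\operatorname{sgn}\sigma)\,\big(\partial_{\sigma(i)}\partial_{\sigma(k)}p_k\big)\prod_{j\ne i,k}\partial_{\sigma(j)}p_j.
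\end{aligned}$$

For each $k$, exchanging $\sigma(i)$ and $\sigma(k)$ reverses the sign of the summand. The terms cancel in pairs. ∎

The second lemma is the form of invariance of domain that we need. To prove it, we use the inverse mapping to build a weight $\varphi$, concentrated near the origin, for which $J$ equals $1$. A gap in the image would let us translate the mapping away from this weight without changing $J$.

**LEMMA 2.2.** *Let $H:\mathbb B\to\mathbb R^n$ be continuous and one-to-one, with $H(0)=0$. Then $H(\mathbb B)$ is a neighborhood of $0$.*

PROOF. The number $m:=\min_{\partial\mathbb B}|H|$ is positive. Suppose that some $a$ with $|a|<m$ is not in $H(\mathbb B)$. Choose $\delta>0$ with $2\delta$ smaller than both $m-|a|$ and $\operatorname{dist}(a,H(\mathbb B))$. Then choose $\varepsilon\in(0,1/2)$ with $|H|<\delta$ on $2\varepsilon\mathbb B$.

By compactness, $H^{-1}$ is continuous on the compact set $H(\mathbb B)$. The Weierstrass theorem gives a polynomial mapping $g$ with $|g-H^{-1}|<\varepsilon$ there. The following inequalities now hold with $f=H$:

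$$\begin{aligned}
|g\circ f-I|&<\varepsilon\ \text{ on }\mathbb B,\qquad & |f|&<\delta\ \text{ on }2\varepsilon\mathbb B,\\
|f-a|&>2\delta\ \text{ on }\mathbb B,\qquad & |f|&>|a|+2\delta\ \text{ on }\partial\mathbb B.
\end{aligned}\tag{3}$$

They are strict inequalities on compact sets, and $g$ is uniformly continuous on bounded sets. Hence they also hold for any polynomial mapping $f$ that is uniformly close enough to $H$. Fix such an $f$.

Take a smooth function $\psi$ with integral $1$ that vanishes outside $\varepsilon\mathbb B$, and a smooth function $\chi$ that equals $1$ on $\delta\mathbb B$ and vanishes outside $2\delta\mathbb B$. Define

$$\varphi(x):=\chi(x)\,\psi(g(x))\,\det\nabla g(x).$$

We claim that

$$1=J(\psi,I)=J(\psi,g\circ f)=J(\varphi,f)=J(\varphi,f-a)=0.\tag{4}$$

The five equalities are justified in order as follows.

1. The function $\psi$ has integral $1$ and vanishes outside $\mathbb B$.
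2. Lemma 2.1 applies with $r=\varepsilon$, since $|u|=1>2\varepsilon>|u-g(f(u))|+\varepsilon$ on $\partial\mathbb B$.
3. If $u\in\mathbb B$ and $\psi(g(f(u)))\ne0$, the first line of (3) gives $|u|<2\varepsilon$ and then $\chi(f(u))=1$. The two integrands therefore agree by the chain rule.
4. Lemma 2.1 applies with $r=2\delta$, since $|f|>|a|+2\delta$ on $\partial\mathbb B$.
5. The integrand is zero, since $|f-a|>2\delta$ on $\mathbb B$.

This contradiction shows that $H(\mathbb B)$ contains every $a$ with $|a|<m$. ∎

It remains to apply Lemma 2.2 to the projection of the graph. The estimate (5) below is standard; see the proof of Theorem 9.54 in Rockafellar and Wets (1998).

PROOF OF THEOREM 1.1. Assume (a), with Lipschitz constant $L$. Both sequences of pairs in (1) converge to $(\bar x,\bar y)$, so they eventually lie on the graph of the localization. Thus $|z|\le L|w|$, and $w=0$ forces $z=0$. Constant sequences show that $0\in D_*S(\bar x|\bar y)(0)$, so (b) holds.

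Now assume (b). There are a neighborhood $W$ of $(\bar x,\bar y)$ and a constant $L$ such that

$$|\tilde y-y|\le L|\tilde x-x|\quad\text{for all }(x,y),(\tilde x,\tilde y)\in W\cap\operatorname{gph}S.\tag{5}$$

Otherwise we could find pairs $(x^\nu,y^\nu)$ and $(\tilde x^\nu,\tilde y^\nu)$ in $\operatorname{gph}S$, both tending to $(\bar x,\bar y)$, with

$$\tau^\nu:=|\tilde y^\nu-y^\nu|>\nu\,|\tilde x^\nu-x^\nu|.$$

A subsequence would satisfy (1) with $w=0$ and $|z|=1$, contrary to (b).

Write $(\bar x,\bar y)=A(\bar u,F(\bar u))$. For small $\rho>0$, the formula

$$(X(u),Y(u)):=A\big(\bar u+\rho u,\ F(\bar u+\rho u)\big)$$

defines a continuous one-to-one mapping from $\mathbb B$ into $W\cap\operatorname{gph}S$. By (5), $X(u)=X(u')$ implies $Y(u)=Y(u')$, and hence $u=u'$. Lemma 2.2, applied to $H=X-\bar x$, shows that $X(\mathbb B)$ contains a closed ball $V$ of positive radius centered at $\bar x$.

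For each $x\in V$ there is consequently a point $s(x)$ with $(x,s(x))\in W\cap\operatorname{gph}S$. By (5), this point is unique and $s$ has Lipschitz constant $L$ on $V$. Composing with the nearest point projection onto $V$ extends $s$ to $\mathbb R^n$ with the same constant. The graphs of $s$ and $S$ coincide in the neighborhood $W\cap(V\times\mathbb R^n)$ of $(\bar x,\bar y)$, which proves (a). ∎

The manifold hypothesis served only to supply a continuous one-to-one mapping from $\mathbb B$ into $\operatorname{gph}S$ that sends $0$ to $(\bar x,\bar y)$. The dimension of the $y$-space played no role. The same proof therefore covers every $S:\mathbb R^n\rightrightarrows\mathbb R^d$ that admits such a mapping, including the crypto-continuous multifunctions of Benko and Rockafellar (2024).

## 3. Inverses of max hypomonotone multifunctions.

A subset of $\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for any two of its elements $(x,y)$ and $(x',y')$. The multifunction $S$ is *max hypomonotone* near $(\bar x,\bar y)$ if, for some $r\ge0$ and some neighborhood $N$ of $(\bar x,\bar y+r\bar x)$, the set $N\cap\operatorname{gph}(S+rI)$ is maximal among the monotone subsets of $N$.

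We use the theorem of Minty (1962): if $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has a maximal monotone graph, then $(I+T)^{-1}$ is single-valued and nonexpansive on all of $\mathbb R^n$. The deduction below follows Levy (2001, Theorem 3.1).

PROOF OF THEOREM 1.2. By Zorn's lemma, $N\cap\operatorname{gph}(S+rI)$ lies in the graph of a maximal monotone $T$. By maximality within $N$, the graphs of $T$ and $S+rI$ coincide there. With $R:=(I+T)^{-1}$ we have

$$\operatorname{gph}T=\{(R(u),\,u-R(u)):u\in\mathbb R^n\}.$$

Put $c:=1+r$ and $F:=I-cR$, which is Lipschitzian by Minty's theorem. Near $(\bar y,\bar x)$, the graph of $S^{-1}$ coincides with

$$\{(F(u),R(u)):u\in\mathbb R^n\}=\begin{bmatrix}0&I\\ I/c&-I/c\end{bmatrix}\operatorname{gph}F.$$

Theorem 1.1 thus applies to $S^{-1}$. By the symmetry of (1), the condition $D_*S^{-1}(\bar y|\bar x)(0)=\{0\}$ says exactly that $0\in D_*S(\bar x|\bar y)(w)$ implies $w=0$. ∎
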